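# Chance scores under a fixed fuzzy partition: a short proof by convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A numeric feature can be scored by comparing its average memberships in fuzzy terms across two classes. For a fixed strong fuzzy partition and independent observations, Rajbongshi, Sathiyaseelan and Khan determined the large-sample chance levels of two such scores, an $L_1$ distance and fuzzy mutual information, and expressed them through a variance–fuzziness identity. We give a simpler proof of their theorem at full strength. At every sample size, mutual information is exactly a weighted sum of the squared differences between the class profiles, and the sign of one second derivative locates the weights. Both limits then follow from a single Gaussian limit, with no Taylor expansion and no remainder to estimate. As in the original theorem, the feature is irrelevant, both class sizes tend to infinity, and the result for mutual information assumes positive term masses. Under these conditions the expectation of the scaled mutual information converges too, whatever the class proportions.

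**Keywords:** Fuzzy partition; Feature selection; Fuzzy mutual information; Jensen gap; Chance level

## 1 Introduction

A filter for feature selection should give low scores to features that are unrelated to the class. In a finite sample such features still score above zero, and their chance scores compete with the scores of useful features. Rajbongshi, Sathiyaseelan and Khan [1] calculated how much a fuzzy partition lowers this chance level. Their main result has an algebraic part, the variance–fuzziness identity [1, Theorem 1], and an analytic part, the exact large-sample chance levels of the fuzzy soft discrimination score (FSDS) and of fuzzy mutual information [1, Theorem 3].

Nearly all the work lies in the analytic part. Its proof treats the two scores separately. For mutual information it expands two Kullback–Leibler divergences around a random point, bounds the cubic remainders uniformly near the true masses, and converts those bounds into a stochastic error term. Is any approximation of the score needed?

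We show that none is. The contribution of one fuzzy term to the mutual information is the gap in Jensen's inequality for $x\ln x$ at two points. Comparing it with the gap for $x^2$ gives an exact formula. The paper makes three contributions.

1. *An exact quadratic formula* (Lemma 1 and equation (4)). Two-class fuzzy mutual information is a weighted sum of squared profile differences. The formula holds for every sample, including samples with empty cells.

2. *A simpler proof of the main theorem* (Theorem 3). For a fixed partition and an irrelevant feature, both chance levels are read off from the Gaussian limit of one vector. Positive term masses are required for mutual information, as in [1].

3. *Two supplements* (Section 4.3). For an irrelevant feature, a fixed partition with nonzero fuzziness has strictly smaller expected scores than a crisp one with the same masses, at every sample size. With positive masses, the limit for mutual information also holds for expectations.

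Theorems 1–3 are due to [1] and keep their numbering. The first two already have very short proofs, which we do not claim to shorten; they are proved here so that nothing is assumed from [1]. Lemma 1 is a case of a classical formula of Hölder, and it too is proved in full.

Section 2 credits earlier work and Section 3 fixes the notation. The proof is in Section 4. Section 5 compares it with the original, and Section 6 concludes. The supplements are proved in Appendix A.

## 2 Related work

*Chance levels of information estimates.* For crisp tables, the chi-square limit and the leading bias of mutual information are classical [2, 3]. Recent derivations use the second-order delta method and the Hessian of mutual information [4, 5], or a quadratic approximation of the Jensen–Shannon divergence [6]. Daub et al. [7] shared observations between bins through B-spline weights and simulated the resulting estimate on independent data. For general strong fuzzy partitions, the only earlier proof of Theorem 3 that we know is the one in [1].

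*Jensen gaps.* Hölder's defect formula expresses the gap in Jensen's inequality as half a variance times an intermediate value of the second derivative [8]; see [9, Chapter 6], and [10] for sharper bounds. Subtracting a quadratic, as we do in Lemma 1, is the standard idea behind that formula. Topsøe [11] gave related comparisons between the Jensen–Shannon divergence and a quadratic divergence. Our contribution is to apply the two-point formula across the classes, one term at a time, in place of the expansion in [1].

*Random labels.* Memberships can be read as the probabilities of a random crisp label, and [1] uses this reading to interpret the population score. We use it for sampling variability as well, through the law of total variance and the Rao–Blackwell argument [12].

## 3 Setting and the scores

The feature $X$ has law $P^c$ in class $c\in\{0,1\}$, and it is *irrelevant* if $P^1=P^0$. We observe a fixed number $n_c\ge1$ of values from $P^c$, and all observations are independent. Put

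$$N=n_1+n_0,\qquad q_c=\frac{n_c}{N},\qquad h=\frac1{n_1}+\frac1{n_0}=\frac1{Nq_1q_0}.$$

**Definition 1** (partition). A *strong fuzzy partition* is a measurable map $\mu=(\mu_1,\dots,\mu_T)$ from $\mathbb R$ to the probability vectors on $T$ terms. It is *crisp* if each $\mu_t$ takes values in $\{0,1\}$. Throughout, $\mu$ is fixed and does not depend on the sample.

**Definition 2** (profiles and scores). The profile $M^c$ is the mean of $\mu(X)$ under $P^c$, and $\hat M^c$ is the average of $\mu$ over the sample from class $c$. The population and sample FSDS are

$$\Phi=\|M^1-M^0\|_1,\qquad \hat\Phi=\|\hat M^1-\hat M^0\|_1.$$

*Fuzzy mutual information* $\hat I$ is the mutual information of the table with entries $q_c\hat M^c(t)$. With $\hat m=q_1\hat M^1+q_0\hat M^0$, $\varphi(x)=x\ln x$ and $\varphi(0)=0$, this is

$$\hat I=\sum_t\Big[q_1\varphi\big(\hat M^1(t)\big)+q_0\varphi\big(\hat M^0(t)\big)-\varphi(\hat m_t)\Big].\tag{1}$$

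**Definition 3** (masses and fuzziness). Given a law of $X$, set

$$m_t=\mathrm E\mu_t(X),\qquad \sigma_t^2=\operatorname{Var}\mu_t(X),\qquad f_t=\mathrm E\big[\mu_t(X)(1-\mu_t(X))\big].$$

The *Gini impurity* is $G=1-\sum_t m_t^2$ and the *mean quadratic fuzziness* is $\bar F=\sum_t f_t$. The value of $G-\bar F$ under $P^c$ is denoted by $V^c$.

We write $\Rightarrow$ for convergence in distribution and use three textbook facts [13, Chapter 2], all of which the original proof also uses.

- *Central limit theorem.* If $\bar U_n$ averages $n$ independent copies of a bounded vector with mean $m$ and covariance $\Sigma$, then $\sqrt n(\bar U_n-m)\Rightarrow\mathcal N(0,\Sigma)$. The matrix $\Sigma$ may be singular.
- *Slutsky's lemma with continuous mapping.* If $U_n\Rightarrow U$, if $v_n$ tends in probability to a constant $v$, and if the measurable map $g$ is continuous at every point $(u,v)$, then $g(U_n,v_n)\Rightarrow g(U,v)$.
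- *Convergence of means.* For real variables, $U_n\Rightarrow U$ and $\sup_n\mathrm EU_n^2<\infty$ imply $\mathrm EU_n\to\mathrm EU$.

## 4 Variance reduction through convexity

### 4.1 The variance–fuzziness identity

**Theorem 1** (variance–fuzziness identity [1]). *Under any law of $X$,*

$$\sigma_t^2=m_t(1-m_t)-f_t\quad(1\le t\le T),\qquad \sum_t\sigma_t^2=G-\bar F.$$

*When the law has no atoms, some crisp partition into intervals has masses $m_t$, and its total variance is $G$. The saving $\bar F$ vanishes exactly when $\mu$ is almost surely crisp.*

*Proof.* Given $X$, draw a label with probabilities $\mu(X)$. The indicator of label $t$ is Bernoulli with parameter $\mu_t(X)$ given $X$, and with parameter $m_t$ overall. The law of total variance therefore reads $m_t(1-m_t)=\sigma_t^2+f_t$. Summing gives the second formula. Moreover, $f_t\ge0$, with equality exactly when $\mu_t(X)\in\{0,1\}$ almost surely.

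For the interval partition, split $[0,1]$ into consecutive intervals of lengths $m_t$ and take their preimages under the distribution function $R$ of $X$. These are intervals, possibly empty, because $R$ is monotone. They have masses $m_t$ because $R(X)$ is uniform when there are no atoms. A crisp partition has zero fuzziness, so its total variance is $G$. □

### 4.2 Chance scores without an expansion

The identity gives the bias bound directly. The proof below is that of [1] in vector notation, and Theorem 3 does not depend on it.

**Theorem 2** (bias bound [1]). *For all class laws and sample sizes,*

$$0\le\mathrm E\hat\Phi-\Phi\le\sqrt{T\,(V^1/n_1+V^0/n_0)}.$$

*For an irrelevant feature this bounds $\mathrm E\hat\Phi$ by $\sqrt{Th(G-\bar F)}$. If $G>0$, that is $\sqrt{1-\bar F/G}$ times the crisp bound $\sqrt{ThG}$.*

*Proof.* For $D=\hat M^1-\hat M^0$, the triangle and Cauchy–Schwarz inequalities give

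$$0\le\mathrm E\|D\|_1-\|\mathrm ED\|_1\le\mathrm E\|D-\mathrm ED\|_1\le\Big(T\sum_t\operatorname{Var}D_t\Big)^{1/2}.$$

The sum equals $V^1/n_1+V^0/n_0$ by independence and Theorem 1. □

The exact chance levels need just one fact from calculus.

**Lemma 1** (two-point defect formula). *For distinct $a,b\ge0$ there is a number $\xi$ strictly between them such that*

$$q_1\varphi(a)+q_0\varphi(b)-\varphi(q_1a+q_0b)=\frac{q_1q_0(a-b)^2}{2\xi}.\tag{2}$$

*Proof.* Write $J(g)=q_1g(a)+q_0g(b)-g(q_1a+q_0b)$. Strict convexity gives $J(\varphi)>0$, so (2) defines a number $\xi>0$. Since $J(x^2)=q_1q_0(a-b)^2$, the function $g(x)=\varphi(x)-x^2/(2\xi)$ has $J(g)=0$. It is therefore neither strictly convex nor strictly concave on the segment from $a$ to $b$. Hence $g''(x)=1/x-1/\xi$ vanishes inside that segment, and its only zero is $\xi$. □

Continuity of $g$ suffices at the endpoints, so the argument includes $a=0$ or $b=0$. We can now prove the main theorem. The statement in [1] has $0<p_1<1$; the endpoints require no extra work here.

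**Theorem 3** (asymptotic chance scores [1]). *Suppose that $P^1=P^0$, that the partition is fixed, and that $n_1,n_0\to\infty$ with $q_1\to p_1\in[0,1]$. Let $W\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is the covariance matrix of $\mu(X)$.*

*(a) The expected FSDS satisfies $h^{-1/2}\,\mathrm E\hat\Phi\to\sqrt{2/\pi}\,\sum_t\sigma_t$.*

*(b) If every $m_t$ is positive, then $N\hat I\Rightarrow Q=\frac12\sum_tW_t^2/m_t$, and*

$$\mathrm EQ=\frac12\sum_t\frac{\sigma_t^2}{m_t}=\frac12\Big[T-1-\sum_t\frac{f_t}{m_t}\Big].$$

*For a crisp partition with the same masses, the two constants are $\sqrt{2/\pi}\sum_t\sqrt{m_t(1-m_t)}$ and $(T-1)/2$. Each term with $f_t>0$ contributes strictly less to the fuzzy constant than to the crisp one.*

*Proof.* By the central limit theorem, the independent vectors $A^c=\sqrt{n_c}(\hat M^c-m)$ converge jointly in distribution to two independent copies of $W$. Since $q_0+q_1=1$,

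$$\Delta:=\frac{\hat M^1-\hat M^0}{\sqrt h}=\sqrt{q_0}\,A^1-\sqrt{q_1}\,A^0\ \Rightarrow\ W,\qquad \mathrm E\Delta_t^2=\sigma_t^2.\tag{3}$$

(a) The second moments in (3) are bounded, so

$$h^{-1/2}\,\mathrm E\hat\Phi=\sum_t\mathrm E|\Delta_t|\to\sum_t\mathrm E|W_t|=\sqrt{2/\pi}\sum_t\sigma_t.$$

(b) Apply Lemma 1 to each summand of (1) and use $Nq_1q_0=1/h$. This gives

$$N\hat I=\frac12\sum_t\frac{\Delta_t^2}{\xi_t},\tag{4}$$

where $\xi_t$ lies between $\hat M^1(t)$ and $\hat M^0(t)$ if these differ. If they agree, the summand is zero and we set $\xi_t=m_t$. Both profiles $\hat M^c=m+A^c/\sqrt{n_c}$ tend to $m$ in probability, so $\xi_t\to m_t>0$ in probability. Slutsky's lemma now turns (3) and (4) into $N\hat I\Rightarrow Q$.

The value of $\mathrm EQ$ and the comparisons follow from $\mathrm EW_t^2=\sigma_t^2=m_t(1-m_t)-f_t$, since a crisp partition has $f_t=0$. □

No measurable selection is involved in (4), because equation (2) gives $\xi_t$ explicitly in terms of the two profiles.

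### 4.3 Finite samples and expectations

The following results go beyond the theorem of [1] and play no part in its proof. The first shows that the advantage over a crisp partition does not depend on large samples.

**Proposition 1** (comparison at every sample size). *Let the feature be irrelevant, and compare the fixed partition $\mu$ with any fixed crisp partition having the same masses. For all $n_1,n_0\ge1$,*

$$\mathrm E\hat\Phi\le\mathrm E\hat\Phi_{\rm crisp},\qquad \mathrm E\hat I\le\mathrm E\hat I_{\rm crisp}.$$

*Both inequalities are strict if $\bar F>0$.*

Theorem 3(b) gives the mean of a limit. A bias correction, such as the fuzzy Miller–Madow correction proposed in [1], calls for the limit of the means. The second result shows that the two agree.

**Proposition 2** (expectations and arbitrary proportions). *For an irrelevant feature and a fixed partition, the conclusions of Theorem 3 hold whenever $n_1,n_0\to\infty$, even if $q_1$ has no limit. If every $m_t$ is positive, then also $N\,\mathrm E\hat I\to\mathrm EQ$.*

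## 5 Discussion

Table 1 sets the two proofs of Theorem 3 side by side. The main saving is that (4) is an identity on the whole simplex. There is no neighbourhood to restrict to, no linear term to cancel and no third derivative to bound. Scaling by $\sqrt h$ gives a second saving: the covariance of $\Delta$ is $\Sigma$ at every sample size, so one vector serves both scores and the class proportions never enter a denominator.

**Table 1:** Steps in the two proofs of Theorem 3.

| Step | Proof in [1] | Present proof |
|---|---|---|
| Gaussian limit | Scalar for (a), vector for (b) | One limit, equation (3) |
| Terms with $\sigma_t=0$ | Separate case in (a) | Included in (3) |
| Reduction of $\hat I$ | Local multivariate Taylor expansion | Sign of $1/x-1/\xi$ |
| Analytic remainder | Cubic bound, uniform in the base point | None |
| Stochastic remainder | $O_p(N^{-1/2})$ estimate | None |
| Passage to the limit | Slutsky's lemma, bounded second moments | The same |

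*Limitations.* As in [1], the results concern two classes and a partition chosen independently of the data. The proof retains the central limit theorem, which supplies the Gaussian vector in the conclusion, and it gives no rate of convergence. Proposition 1 compares expected scores of irrelevant features. It does not imply better rankings, since those also depend on the scores of relevant features.

## 6 Conclusion

For a fixed strong fuzzy partition and an irrelevant feature, the two chance scores are governed by one normalised difference of class profiles. After scaling, FSDS is its $L_1$ norm and mutual information is exactly a weighted sum of its squared coordinates. When the term masses are positive, convexity forces the weights to converge. One Gaussian limit then gives both chance levels, and the variance–fuzziness identity evaluates them.

## A Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Given the sample, draw independent labels with probabilities $\mu(X_i)$, and let $H^c$ be the vector of label frequencies in class $c$. Unconditionally, $n_1H^1$ and $n_0H^0$ are independent multinomial vectors with cell probabilities $m$. Thus $H=(H^1,H^0)$ has the law of the pair of crisp sample profiles. Its conditional mean given the sample is $(\hat M^1,\hat M^0)$.

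Let $S$ be either score, viewed as a function of the pair of profiles. For FSDS, $S$ is convex because it is a norm of a linear map. For mutual information, we use the fact that it is convex in the conditional laws when the input law, here $(q_1,q_0)$, is fixed [14, Theorem 2.7.4]. Jensen's inequality gives

$$S(\hat M^1,\hat M^0)\le\mathrm E[S(H)\mid\text{sample}],\tag{5}$$

and taking expectations proves both inequalities.

Suppose that $\bar F>0$. Then there are terms $t\ne u$ such that, with positive probability, every observation has positive membership in both. Given such a sample, $H$ puts mass at least some $\varepsilon>0$ on each of $(e_t,e_u)$ and $(e_u,e_t)$, where $e_t$ is the $t$-th unit vector. Move mass $\varepsilon$ from the first point to $(e_t,e_t)$, and from the second to $(e_u,e_u)$. This preserves the mean of $H$. It strictly lowers the mean of $S(H)$, because $S$ is positive at the old points and zero at the new ones. Jensen's inequality for the modified law shows that (5) is strict on this event. □

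*Proof of Proposition 2.* Every subsequence of sample sizes has a further subsequence on which $q_1$ converges in $[0,1]$. The limits in Theorem 3 do not depend on $p_1$, so they hold along the whole sequence.

Now let all masses be positive, and write $\mathrm{KL}(r\|m)=\sum_tr_t\ln(r_t/m_t)$ for a probability vector $r$. The inequality $\ln x\le x-1$ gives $0\le\mathrm{KL}(r\|m)\le\sum_t(r_t-m_t)^2/m_t$. Hence, by (1),

$$0\le N\hat I=\sum_cn_c\,\mathrm{KL}(\hat M^c\|m)-N\,\mathrm{KL}(\hat m\|m)\le\sum_{c,t}\frac{(A^c_t)^2}{m_t}.$$

Each $\sqrt{n_c}\,A_t^c$ is a sum of $n_c$ independent centred variables bounded by 1 in absolute value. Expanding its fourth power gives

$$\mathrm E(A_t^c)^4\le\frac{n_c+3n_c(n_c-1)}{n_c^2}\le3.$$

Thus $N\hat I$ has bounded second moments, and $N\hat I\Rightarrow Q$ implies $N\,\mathrm E\hat I\to\mathrm EQ$. □
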